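# The Size of Big-M in the Reduction of Linear Programming to Basis Pursuit

Claude

*Autonomous unpublished manuscript*

We ask how large the "Big-M" constant must be when a linear program with a variable, normalized objective is written as a Basis Pursuit problem with a fixed real matrix and an affinely varying right-hand side. For polytopes described by $n$ inequalities and matrices with $N\ge(n+1)^2$ columns, the worst-case answer is $M+1=\Theta(1+n/\log N)$. For each individual polytope, we bound $M$ from below in terms of a cotype constant. If the polytope is given by variable bounds and one even, separable convex constraint, then polynomially many columns attain this bound up to polylogarithmic factors.

## 1 Introduction

Tillmann [1] proved that every feasible and bounded linear program (LP) with rational data can be converted in polynomial time into a Basis Pursuit problem

$$\min \|z\|_1\quad\text{s.t.}\quad Az=b. \tag{P$_1$}$$

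His construction has two notable features. The LP objective enters only the right-hand side and, after an affine change of variables, the optimal value is that of the LP plus a constant. This "Big-M" constant is exponential in the encoding length, and [1] names it as the main obstacle to numerical use. We ask how large it has to be if *any* instance with these two features is allowed, with additional columns if they help.

Throughout, $Q\subset\mathbb R^d$ is a polytope that contains $0$ and spans $\mathbb R^d$. We put

$$h(c):=\max_{x\in Q}c^\top x,\qquad \|c\|_Q:=\max_{x\in Q}|c^\top x|,\qquad C:=\{c:\|c\|_Q\le1\}.$$

A *formulation* of $Q$ with $N$ *columns* and *offset* $M$ consists of $A\in\mathbb R^{m\times N}$, $B\in\mathbb R^{m\times d}$ and $b\in\mathbb R^m$ such that

$$\min\{\,\|z\|_1: Az=b+Bc\,\}=M+h(c)\qquad\text{for all }c\in C. \tag{1}$$

Since $0\le h\le1$ on $C$, the offset measures the cancellation incurred in recovering the LP value. The objective must be allowed to vary, because a reduction could simply solve a single LP.

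We show that columns can be traded for offset at the rate $M\approx n/\log N$, and that this rate is optimal in the worst case (Corollary 2.3). The lower bound involves the least number $T(Q)$ for which

$$\sum_i\|c_i\|_Q^2\ \le\ T(Q)\;\mathbb E\,\Big\|\sum_i\varepsilon_ic_i\Big\|_Q^2 \tag{2}$$

holds for all finite families $(c_i)$, where the $\varepsilon_i$ are independent uniform signs. Thus $T(Q)$ is the squared cotype 2 constant of $\|\cdot\|_Q$. Every formulation satisfies

$$M+1\ \ge\ \frac{T(Q)}{8\ln(2N+1)}$$

(Theorem 2.2). Conversely, if $Q$ is given by symmetric variable bounds and one even, separable convex constraint, then offset $\mathcal O(T(Q)\log^2d)$ is attainable with polynomially many columns (Theorem 3.2). This converse fails for general symmetric polytopes (Proposition 3.4). Our upper bounds are existence statements, apart from an explicit formulation for set packing relaxations (Corollary 2.4).

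### 1.1 Related Work

The constant in [1] is an exact penalty parameter, and such parameters are governed by dual multipliers [2]. The first part of Theorem 2.1 applies this classical principle with the best scaling of the constraints. We know of no earlier trade-off between offset and size that ranges over all formulations.

Our starting point is an analog of Yannakakis' factorization theorem [3]. Faenza et al. [4] interpret such factorizations as protocols that compute slacks in expectation, and they study the variance of these protocols. The offset corresponds to the largest output of a one-way protocol. Andoni, Błasiok and Filtser [5] relate protocols for inner products to extension complexity and to $\ell_\infty$-subspaces. Their protocols may err, whereas (1) is exact.

By LP duality, a formulation with offset zero represents $Q$ as a projection of a centrally symmetric polytope with at most $2N$ facets. Such lifts are discussed in [6], and the cross-polytope is known to require $2^d$ facets [7, Prop. S14]. For $M=0$, Theorem 2.2 reduces to the standard cotype estimate for quotients of $\ell_1^N$, cf. [8]. Applied to a formulation with positive offset, that estimate gives only the square root of our bound on $M+1$.

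Three known devices enter the proofs. These are blockwise nets (as in, e.g., [9]), the entropy form of Chang's inequality [10], and a Calderón–Zygmund stopping time. Our use of the last one borrows from frequency moment estimation [11] the idea of sketching groups of coordinates, one level of magnitude at a time.

### 1.2 Notation & Preliminaries

We first remove the matrices from the definition.

**Lemma 1.1** *The polytope $Q$ has a formulation with $N$ columns and offset $M$ if and only if there is a map $y:Q\to[-1,1]^N$ such that, for every $c\in C$, some $z\in\mathbb R^N$ satisfies*

$$\|z\|_1\le M+h(c)\qquad\text{and}\qquad z^\top y(x)=M+c^\top x\quad\text{for all }x\in Q. \tag{3}$$

Proof. Given $y$, choose finitely many points $x\in Q$ whose vectors $(y(x),x,1)$ span all vectors of this form. Let $Az=b+Bc$ consist of the equations in (3) for these points. Any solution $z$ then satisfies the equations for all $x\in Q$. Inserting a maximizer of $c^\top x$ gives $\|z\|_1\ge M+h(c)$, and (1) follows.

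Conversely, (1) implies that $F(c,t):=\min\{\|z\|_1:Az=tb+Bc\}$ is a finite seminorm. Fix $x\in Q$. The convex function $F(c,t)-tM-c^\top x$ is nonnegative near $(0,1)$ and vanishes at that point, so it is nonnegative everywhere. By the Hahn–Banach theorem, there is a vector $u$ with $\|A^\top u\|_\infty\le1$ and $u^\top(tb+Bc)=tM+c^\top x$ for all $(c,t)$. Put $y(x):=A^\top u$, and let $z$ be optimal in (1). □

The *slack function* of $c$ is $S_c(x):=h(c)-c^\top x$ on $Q$. For $c\in C$, it takes values in $[0,2]$. A *dictionary* is a finite set of bounded nonnegative functions $s_j$ on $Q$. A function $f$ has *cost at most $W$* in the dictionary if

$$f=\sum_j\lambda_js_j\qquad\text{with}\qquad\lambda\ge0,\qquad\sum_j\lambda_j\sup s_j\le W.$$

Costs are subadditive when dictionaries are merged. Each term of such a representation contributes at most $\sup f$ to the cost.

**Lemma 1.2**

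1. *If all $S_c$, $c\in C$, have cost at most $W$ in a dictionary of size $n$, then $Q$ has a formulation with at most $n+1$ columns and offset $W/2$.*
2. *If $Q$ has a formulation with $N$ columns and offset $M$, then all $S_c$, $c\in C$, have cost at most $2(M+1)$ in a dictionary of size at most $2N$.*

Proof. For the first part, discard zero functions and scale the others so that $\sup s_j=1$. With $M=W/2$, condition (3) holds for

$$y=(1,\,1-2s_1,\dots,1-2s_n),\qquad z=\Big(M+h(c)-\tfrac12\sum_j\lambda_j,\ \tfrac12\lambda\Big)\ge0.$$

For the second part, (3) forces $\|z\|_1=M+h(c)$. Hence $S_c=\sum_j|z_j|\,(1-\operatorname{sign}(z_j)\,y_j)$, and the functions $1\pm y_j$ form the dictionary. □

A polyhedron has an *LP description of size $n$* if it is an affine image of a polyhedron defined by $n$ inequalities and any number of equations. We will use the following standard facts.

**Lemma 1.3**

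1. *If $X\neq\emptyset$ has an LP description of size $n$, then there are $n$ nonnegative functions on $X$ such that every affine function with minimum $0$ on $X$ is a nonnegative combination of them.*
2. *Every subset of the unit ball of an $r$-dimensional normed space contains a $\delta$-net of at most $(1+2/\delta)^r$ points. If $\mathcal N$ is a $\frac12$-net of the unit ball, then the ball lies in $2\operatorname{conv}\mathcal N$.*
3. *There is a matrix $U$ with $\mathcal O(d)$ rows such that $\|v\|_2\le\|Uv\|_1\le2\|v\|_2$ on $\mathbb R^d$. Consequently, every $\eta\in\mathbb R^d$ equals $U^\top\zeta$ for some $\zeta$ with $\|\zeta\|_\infty\le\|\eta\|_2$.*
4. *It holds that $1\le T(Q)\le d$.*

The first fact is LP duality, the functions being the slacks of the inequalities at a chosen preimage of each point [3]. The second follows from the usual volume argument, the third from [12] and the Hahn–Banach theorem, and the fourth from John's theorem, see [8]. Unbounded functions cannot occur in a nonnegative representation of a bounded one, so we tacitly discard them, along with zero functions.

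## 2 The Trade-Off

We begin with upper bounds that hold for every polytope.

**Theorem 2.1** *Let $Q$ have an LP description of size $n$. Then $Q$ has a formulation*

1. *with at most $n+1$ columns and offset $n$, and*
2. *for each integer $1\le L\le n$, one with at most $\lceil n/L\rceil10^L+1$ columns and offset $2\lceil n/L\rceil$.*

Proof. By Lemma 1.3, we have $S_c=\sum_j\lambda_js_j$ with at most $n$ fixed functions $s_j$. For $c\in C$, each term costs at most $2$. The first claim now follows from Lemma 1.2.

For the second claim, divide the indices into at most $\lceil n/L\rceil$ blocks $J$ of size at most $L$. Equip $\mathbb R^J$ with the norm $\|u\|:=\sup_x\sum_{j\in J}|u_j|s_j(x)$, and let $\mathcal N$ be a $\frac12$-net of its unit ball with $|\mathcal N|\le5^L$. Since $\|\lambda_J\|\le2$, there are convex weights $\alpha_u$ such that, componentwise,

$$0\ \le\ \lambda_J=4\sum_{u\in\mathcal N}\alpha_uu\ \le\ 4\sum_{u\in\mathcal N}\alpha_u|u|=:\bar\lambda.$$

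Every point of the box $[0,\bar\lambda]$ is a convex combination of restrictions of $\bar\lambda$ to subsets $I\subseteq J$. Thus $\sum_{j\in J}\lambda_js_j$ is four times a convex combination of the functions $\sum_{j\in I}|u_j|s_j$, where $u\in\mathcal N$ and $I\subseteq J$. There are at most $10^L$ such functions, and each is bounded by $1$. Every block therefore costs at most $4$, and Lemma 1.2 applies. □

The next result limits what any formulation can achieve.

**Theorem 2.2** *If $Q$ has a formulation with $N$ columns and offset $M$, then*

$$T(Q)\ \le\ 8\,(M+1)\ln(2N+1).$$

Proof. Put $W:=2(M+1)$. Take the dictionary from Lemma 1.2, scale it so that $\sup s_j=1$, and adjoin $s_0:=0$. Given $c_1,\dots,c_k$, not all zero, let

$$c(\varepsilon):=\sum_i\varepsilon_ic_i,\qquad\nu(\varepsilon):=\|c(\varepsilon)\|_Q,\qquad\bar\nu:=\mathbb E\nu.$$

By positive homogeneity, and with unused weight assigned to $s_0$, we can write

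$$S_{c(\varepsilon)}=\sum_jg_j(\varepsilon)s_j,\qquad g_j\ge0,\qquad\sum_jg_j=W\nu.$$

Put $m_j:=\mathbb Eg_j$, omit the indices with $m_j=0$, and define $a_j:=\mathbb E[g_j\varepsilon]/m_j\in\mathbb R^k$.

Choose $x_i\in Q$ with $|c_i^\top x_i|=\|c_i\|_Q$, and let $\Delta_{ij}:=s_j(0)-s_j(x_i)$. Then $c(\varepsilon)^\top x_i=\sum_jg_j(\varepsilon)\Delta_{ij}$. Multiplying by $\varepsilon_i$ and averaging gives

$$c_i^\top x_i=\sum_jm_j\,(a_j)_i\,\Delta_{ij}.$$

As $0\le s_j\le1$, we have $\Delta_{ij}^2\le s_j(0)+s_j(x_i)$. Together with $\mathbb E\,c(\varepsilon)=0$, this yields

$$\sum_jm_j\Delta_{ij}^2\ \le\ \mathbb E\big[S_{c(\varepsilon)}(0)+S_{c(\varepsilon)}(x_i)\big]=2\,\mathbb E\,h(c(\varepsilon))\ \le\ 2\bar\nu.$$

This bound does not involve $W$, which is the source of the gain over the standard estimate. The Cauchy–Schwarz inequality and summation over $i$ now give

$$\sum_i\|c_i\|_Q^2\ \le\ 2\bar\nu\sum_jm_j\|a_j\|_2^2. \tag{4}$$

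Jensen's inequality for the probability density $g_j/m_j$ shows that

$$\|a_j\|_2^2-\mathbb E\Big[\frac{g_j}{m_j}\ln\frac{g_j}{m_j}\Big]\ \le\ \ln\mathbb E\,e^{a_j^\top\varepsilon}\ \le\ \tfrac12\|a_j\|_2^2.$$

Hence $m_j\|a_j\|_2^2\le2\,\mathbb E[g_j\ln(g_j/m_j)]$. Moreover, $g_j\le W\nu$, and convexity gives $\sum_jm_j\ln m_j\ge W\bar\nu\ln\big(W\bar\nu/(2N+1)\big)$. Using $\ln t\le t-1$, we obtain

$$\sum_j\mathbb E\Big[g_j\ln\frac{g_j}{m_j}\Big]\ \le\ W\,\mathbb E\Big[\nu\ln\frac\nu{\bar\nu}\Big]+W\bar\nu\ln(2N+1)\ \le\ \frac W{\bar\nu}\Big(\mathbb E\nu^2-\bar\nu^2+\bar\nu^2\ln(2N+1)\Big).$$

Since $\mathbb E\nu^2\ge\bar\nu^2$ and $\ln(2N+1)>1$, the right-hand side of (4) is at most $4W\ln(2N+1)\,\mathbb E\nu^2$. □

Together, the two theorems settle the worst case.

**Corollary 2.3** *Let $n\ge2$ and $N\ge(n+1)^2$. Let $M(n,N)$ be the infimum of all $M$ such that every $Q$ with an LP description of size $n$ has a formulation with at most $N$ columns and offset at most $M$. Then*

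$$M(n,N)+1=\Theta\Big(1+\frac n{\log N}\Big).$$

Proof. If $N\ge100$, apply the second part of Theorem 2.1 with $L=\min\{n,\lfloor\log_{10}\sqrt N\rfloor\}$, which uses at most $n\sqrt N+1\le N$ columns. Otherwise $n<9$, and the first part suffices.

For the lower bound, take $Q=\{x\in\mathbb R^{n-1}:x\ge0,\ \mathbb 1^\top x\le1\}$. Here $\|\cdot\|_Q=\|\cdot\|_\infty$, and inserting the unit vectors into (2) gives $T(Q)\ge n-1$. Now use Theorem 2.2 and $M\ge0$. □

The note [1] ends by asking about LP relaxations of binary programs. For set packing, the best offset can be read off the constraints, up to a logarithmic factor.

**Corollary 2.4** *Let $Q=\{x\ge0:Px\le\mathbb 1\}$, where $P$ is a $0/1$ matrix without zero columns and with largest row sum $k$. Then, for all $c\in C$,*

$$\min\big\{\,|z_0|+\|z'\|_1+\|z''\|_1\ :\ 2(P^\top z''-z')=c,\ \ z_0+\mathbb 1^\top z'-\mathbb 1^\top z''=k+1\,\big\}=k+1+h(c).$$

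*Every formulation of $Q$ with $N$ columns satisfies $M+1\ge k/(8\ln(2N+1))$.*

Proof. The slacks $x_i$ and $1-(Px)_r$ have maximum $1$ on $Q$. At the point $\mathbb 1/(k+1)$, they are all at least $1/(k+1)$. Evaluating $S_c=\sum_j\lambda_js_j$ there gives $\sum_j\lambda_j\le2(k+1)$. The constructions in Lemmas 1.2 and 1.1, with $y(x)=(1,\,\mathbb 1-2x,\,2Px-\mathbb 1)$, yield the displayed instance.

On vectors supported in a row with $k$ ones, $\|\cdot\|_Q$ is the maximum norm. Thus $T(Q)\ge k$, and Theorem 2.2 applies. □

In low dimension, Theorem 2.1 can be improved. The idea is to use the LP description only where the slack is small, and linear interpolation elsewhere.

**Lemma 2.5** *Let $\mathcal F$ be a set of functions $Q\to[0,E]$ that spans a space of dimension at most $r$. Suppose that each of them is a nonnegative combination of $n$ fixed nonnegative functions. Then all $f\in\mathcal F$ have cost at most $6E$ in a dictionary of size at most $(2n+1)^r(5^r+n)$.*

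Proof. Assume $E=1$, put $\delta:=1/n$, and give the span of $\mathcal F$ the supremum norm. Take a $\delta$-net of $\mathcal F$ and a $\frac12$-net $\mathcal N$ of the unit ball as in Lemma 1.3. Let $f=\sum_j\lambda_js_j\in\mathcal F$, and let $\hat f$ be a point of the first net within distance $\delta$ of $f$. Then $f=\sum_{u\in\mathcal N}\alpha_u(\hat f+2\delta u)$ with convex weights $\alpha_u$. With $Z:=\{x:\hat f(x)<2\delta\}$, we have

$$f=\sum_u\alpha_u\,(\hat f+2\delta u)\,\mathbf 1_{Q\setminus Z}+\sum_j\lambda_j\,s_j\mathbf 1_Z.$$

The functions on the right are nonnegative and depend only on $\hat f$ and on $u$ or $j$. The first sum costs at most $1+2\delta\le3$. The second costs at most $3\delta n=3$, since $f\le3\delta$ on $Z$. □

For symmetric polytopes of fixed dimension, the same idea removes the offset altogether at polynomial expense.

**Proposition 2.6** *If $Q=-Q\subset\mathbb R^d$ has an LP description of size $n$, then it has a formulation with offset $0$ and at most $(n+1)(25n)^d$ columns.*

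Proof. By scaling, it suffices to verify (3) when $\|c\|_Q=h(c)=1$. Put $\delta:=1/(2n)$. Choose $\hat c$ within distance $\delta$ of $c$ from a net of at most $(5n)^d$ points of the unit sphere. As above, $c=\sum_{u\in\mathcal N}\alpha_u(\hat c+2\delta u)$, where $|\mathcal N|\le5^d$.

The set $Z:=\{x\in Q:\hat c^\top x>1-2\delta\}$ is disjoint from $-Z$, and $S_c\le3\delta$ on $Z$. Restrict the functions $s_j$ of Lemma 1.3 to $Z$, scale the nonzero ones to have supremum $1$, and adjoin $s_0:=0$. Since $3\delta n/2<1$, there are convex weights $\beta_0,\dots,\beta_n$ with $S_c=2\sum_j\beta_js_j$ on $Z$. Define

$$y_{\hat c,u,j}(x):=\begin{cases}1-2s_j(x),&x\in Z,\\ -1+2s_j(-x),&x\in-Z,\\ (\hat c+2\delta u)^\top x,&\text{otherwise.}\end{cases}$$

These functions take values in $[-1,1]$. In each of the three cases, $\sum_{u,j}\alpha_u\beta_j\,y_{\hat c,u,j}(x)=c^\top x$. The coefficients are nonnegative and sum to $1$, so Lemma 1.1 applies with $M=0$. □

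## 3 The Separable Case

We now show that Theorem 2.2 is nearly sharp for every member of a large class of polytopes.

**Assumption 3.1** *We have $d\ge2$ and*

$$Q=\Big\{x\in\mathbb R^d:\ \sum_i\psi_i(x_i)\le1,\ \ |x_i|\le r_i\text{ for all }i\Big\},$$

*where $r_i>0$ and each $\psi_i:[-r_i,r_i]\to[0,1]$ is even, convex and piecewise linear with $\psi_i(0)=0$. The epigraph of each $\psi_i$ has an LP description of size $n$.*

The $\psi_i$ may differ from one another, and their number of breakpoints may be exponential in $n$, cf. [13].

**Theorem 3.2** *Under Assumption 3.1, $Q$ has a formulation with $(nd)^{\mathcal O(1)}$ columns and offset $\mathcal O(T(Q)\log^2d)$. The implied constants are absolute.*

Proof. Write $T:=T(Q)$ and fix $c\in C$. By LP duality, there is a multiplier $\mu\ge0$ with

$$h(c)=\mu+\sum_if_i\le1,\qquad f_i:=\max_{|t|\le r_i}\big(c_it-\mu\psi_i(t)\big)\ge0.$$

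Consequently,

$$S_c(x)=\mu\Big(1-\sum_i\psi_i(x_i)\Big)+\sum_iD_i(x),\qquad D_i(x):=f_i+\mu\psi_i(x_i)-c_ix_i\ge0. \tag{5}$$

The first term is a multiple of a fixed function and costs at most $1$. By Lemma 1.2, it remains to represent $\sum_iD_i$ at cost $\mathcal O(T\log^2d)$ in a dictionary of polynomial size that does not depend on $c$.

With the convention $0/0=0$, define

$$\gamma_i:=\max_{|t|\le r_i}\frac{(c_it)^2}{\mu\psi_i(t)+|c_it|}.$$

For $\tau,m\ge0$, we have $\tau-m\le\tau^2/(m+\tau)$, and $\tau^2\le\gamma(m+\tau)$ implies $\tau\le\gamma+\sqrt{\gamma m}$. Therefore,

$$f_i\le\gamma_i\qquad\text{and}\qquad|c_it|\le\gamma_i+\sqrt{\gamma_i\,\mu\psi_i(t)}\quad\text{for }|t|\le r_i. \tag{6}$$

*Step 1: We show that $\sum_i\gamma_i\le298\,T$.* Choose $t_i$ attaining $\gamma_i$ with $c_it_i\ge0$, and put $p_i:=\psi_i(t_i)\le1$. If $c_it_i\ge2\mu p_i$, then $\gamma_i\le c_it_i\le2f_i$. These indices contribute at most $2$ in total.

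Every other index has $\mu p_i>0$ and $\rho_i:=c_it_i/(\mu p_i)<2$, so that

$$f_i\le\gamma_i\le\mu\rho_i^2p_i\le4\mu.$$

Split these indices greedily into parts $I$ with $\sum_{i\in I}f_i\le5\mu$, such that the sum is at least $\mu$ for all parts but the last. Since $\sum_if_i\le1-\mu$, there are at most $1/\mu$ parts. Evenness gives $|c_it|\le f_i+\mu\psi_i(t)$. Hence the restriction $c_I$ has norm at most $6\mu$, and so does every vector obtained from it by changing signs.

Order a part $I$ by decreasing $\rho_i$. Cut it into consecutive groups $J_1,\dots,J_k$ on which the $p_i$ sum to at most $2$, and to at least $1$ except possibly on $J_k$. For $l<k$, the vector with entries $t_i/2$ on $J_l$ and zeros elsewhere lies in $Q$. Thus $\|c_{J_l}\|_Q\ge\frac\mu2\min_{i\in J_l}\rho_i$, and

$$\sum_{i\in J_{l+1}}\rho_i^2p_i\ \le\ 2\min_{i\in J_l}\rho_i^2\ \le\ \frac8{\mu^2}\|c_{J_l}\|_Q^2.$$

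The corresponding sum over $J_1$ is at most $8$. By (2), we have $\sum_l\|c_{J_l}\|_Q^2\le36\mu^2T$. It follows that $\sum_{i\in I}\gamma_i\le\mu(8+288T)$. Summing over the parts gives $\sum_i\gamma_i\le10+288T\le298T$.

*Step 2: A stopping rule.* Fix a binary tree of intervals with root $\{1,\dots,d\}$, singleton leaves and depth $H:=\lceil\log_2d\rceil$. For a node $G$, let $\Gamma_G$ be the least integer power of $2$ that is at least $\sum_{i\in G}(\gamma_i+1/d)$. By Step 1 and Lemma 1.3,

$$\frac1d\le\Gamma_G\le600d,\qquad\sum_G\Gamma_G\le600\,T(H+1). \tag{7}$$

If $\mu\ge1/d$, let $\hat\mu$ be the largest integer power of $2$ not exceeding $\mu$. Otherwise let $\hat\mu:=0$. Put

$$K:=32(H+1),\qquad w_G(x):=\hat\mu\sum_{i\in G}\psi_i(x_i),$$

and call $G$ *heavy at $x$* if $w_G(x)\ge K\Gamma_G$. The root is never heavy, because there $w_G\le1\le\Gamma_G$.

Let $X_G$ be the set of $x\in Q$ at which $G$ is heavy but none of its proper ancestors is. Let $X_i'$ be the set of $x\in Q$ at which no node containing $i$ is heavy. Then

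$$\sum_iD_i=\sum_i\mathbf 1_{X_i'}D_i+\sum_G\mathbf 1_{X_G}\sum_{i\in G}D_i. \tag{8}$$

The *record* of $G$ consists of $G$, $\hat\mu$, and the values $\Gamma$ along the path from the root to $G$. It determines $w_G$ and $X_G$, and also $X_i'$ if $G=\{i\}$. The values along a path form a nonincreasing sequence of length at most $H+1$, taken from at most $2H+11$ powers of $2$. There are $2^{\mathcal O(H)}$ such sequences, and $\hat\mu$ has at most $H+2$ possible values. So only $d^{\mathcal O(1)}$ records occur as $c$ ranges over $C$, and it suffices to build a small dictionary for each record.

*Step 3: The first sum in (8).* Let $G=\{i\}$. On $X_i'$, we have $\mu\psi_i(x_i)\le2w_G(x)+1/d\le(2K+1)\Gamma_G$. By (6), it follows that $D_i\le7K\Gamma_G$ there.

For a fixed record, the functions $\mathbf 1_{X_i'}D_i$ lie in a space of dimension at most $3$. The affine function $(t,\theta)\mapsto f_i+\mu\theta-c_it$ has minimum $0$ on the epigraph of $\psi_i$. By Lemma 1.3, the functions $\mathbf 1_{X_i'}D_i$ are therefore nonnegative combinations of $n$ fixed nonnegative functions. Lemma 2.5 gives a dictionary of size $\mathcal O(n^4)$ in which they cost at most $42K\Gamma_G$.

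*Step 4: The second sum in (8).* Let $X_G\ne\emptyset$, so that $\hat\mu\le\mu\le2\hat\mu$. Abbreviate $w:=w_G$ and $\Gamma:=\Gamma_G$, and let $G^-$ be the parent of $G$. On $X_G$, we have $K\Gamma\le w\le K\Gamma_{G^-}$ and

$$\sum_{i\in G}D_i=\sum_{i\in G}f_i+\frac{\mu-\hat\mu}{\hat\mu}\,w+\big(w-c_G^\top x\big). \tag{9}$$

After multiplication by $\mathbf 1_{X_G}$, the first two terms cost at most $\Gamma+K\Gamma_{G^-}$. To treat the third, we expand $c_G^\top x$ in functions that are dominated by $w$.

For $0\le l\le H$, put $E_l:=2^{-l}\Gamma$. Partition $G$ into the sets $I_l:=\{i\in G:E_l/2<\gamma_i\le E_l\}$ for $l<H$ and $I_H:=\{i\in G:\gamma_i\le E_H\}$. Then

$$\sum_l|I_l|E_l\le3\Gamma. \tag{10}$$

For every $i\in G$ and every $l$, let $a_{il}>0$ be the largest number such that

$$a_{il}|t|\le E_l+\sqrt{2E_l\,\hat\mu\psi_i(t)}\qquad\text{for all }|t|\le r_i.$$

It depends only on the record, and (6) gives $|c_i|\le a_{il}$ for $i\in I_l$.

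Write $a_{il}x_i=\xi_{il}(x)+\eta_{il}(x)$, where $\xi_{il}(x)$ is the point of $[-E_l,E_l]$ nearest to $a_{il}x_i$. Extend the vectors $\xi_l$ and $\eta_l$ by zeros outside $G$. Then $\|\eta_l\|_2\le\sqrt{2E_lw}$. By Lemma 1.3, we can fix functions $\zeta_l$ with $\eta_l=U^\top\zeta_l$ and $\|\zeta_l\|_\infty\le\sqrt{2E_lw}$. On $X_G$, this yields

$$\|\xi_l\|_\infty\le\frac{E_l}{K\Gamma}\,w,\qquad\|\zeta_l\|_\infty\le\sqrt{\frac{2E_l}{K\Gamma}}\;w. \tag{11}$$

Let $v_l$ have entries $c_i/a_{il}\in[-1,1]$ on $I_l$ and zeros elsewhere. Then

$$c_G^\top x=\sum_l\big(v_l^\top\xi_l(x)+(Uv_l)^\top\zeta_l(x)\big),\qquad\|v_l\|_1\le|I_l|,\qquad\|Uv_l\|_1\le2\sqrt{|I_l|}.$$

Divide the components of $\xi_l$ and $\zeta_l$ by the factors in front of $w$ in (11). We obtain $\mathcal O(dH)$ functions $Y$ that depend only on the record and satisfy $|Y|\le w$ on $X_G$. The function $c_G^\top x$ is a linear combination of them. By (10) and the Cauchy–Schwarz inequality, the absolute values of the coefficients sum to at most

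$$\sum_l\left(\frac{|I_l|E_l}{K\Gamma}+2\sqrt{\frac{2|I_l|E_l}{K\Gamma}}\right)\ \le\ \frac3K+2\sqrt{\frac{6(H+1)}K}\ <\ 1.$$

Hence, on $X_G$, the function $w-c_G^\top x$ is a convex combination of $w$ and the functions $w\pm Y$. All of these lie between $0$ and $2K\Gamma_{G^-}$ there. Altogether, (9) multiplied by $\mathbf 1_{X_G}$ costs at most $4K\Gamma_{G^-}$.

Finally, merge the dictionaries of all records, which gives $(nd)^{\mathcal O(1)}$ functions. Each node has at most two children. By (5), (7) and (8), the cost of $S_c$ is at most

$$1+50K\sum_G\Gamma_G=\mathcal O(T\log^2d).\qquad\square$$

**Remark 3.3** Suppose that $Q$ satisfies Assumption 3.1 and that $\|\cdot\|_Q$ is within a constant factor of $\|\cdot\|_p$. For $1<p<\infty$, this holds if the $\psi_i$ interpolate $|t|^{p/(p-1)}$ finely enough on $[-1,1]$. Then $T(Q)=\Theta(d^{\max\{0,\,1-2/p\}})$, see [8]. If $n$ is polynomial in $d$, the best offset attainable with polynomially many columns is therefore $\mathcal O(\log^2d)$ for $p\le2$, and $d^{1-2/p}$ up to polylogarithmic factors for fixed $p>2$. Refining the interpolation adds columns but leaves the bound on the offset unchanged.

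Central symmetry alone is not enough for Theorem 3.2.

**Proposition 3.4** *There are polytopes $Q=-Q\subset\mathbb R^{d+1}$ with LP descriptions of size $\mathcal O(d)$ and with $T(Q)=\mathcal O(1)$ such that every formulation with $N$ columns satisfies $M+1\ge\sqrt d/(4\log_2(4N))$.*

Proof. With $U$ from Lemma 1.3, let $Q$ be the convex hull of $\{(\pm1,x):\|x\|_1\le1\}$ and $\{(0,\frac12U^\top\zeta):\|\zeta\|_\infty\le1\}$. The usual disjunctive description has size $\mathcal O(d)$. The norm

$$\|(c_0,c)\|_Q=\max\big\{|c_0|+\|c\|_\infty,\ \tfrac12\|Uc\|_1\big\}$$

is within a constant factor of the Euclidean norm, so $T(Q)=\mathcal O(1)$.

For a sign vector $\varepsilon$, the objective $\frac12(1,\varepsilon/\sqrt d)$ lies in $C$. Its slack at $(1,e_i)$ is $(1-\varepsilon_i)/(2\sqrt d)$. Take the dictionary from Lemma 1.2 and put $I_j:=\{i:s_j(1,e_i)>0\}$. The function $s_j$ can occur in the representation for $\varepsilon$ only if $\varepsilon=-1$ on $I_j$.

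For random $\varepsilon$, the probability that $\varepsilon=-1$ on some $I_j$ with $|I_j|>\log_2(4N)$ is less than $\frac12$. Some $\varepsilon$ with at least $d/2$ negative entries therefore avoids this event. Summing its slacks over $i$ gives $\sqrt d/2\le2(M+1)\log_2(4N)$. □

## 4 Concluding Remarks

In the sense of (1), the exponential constant in [1] is not inherent in the passage to Basis Pursuit, since offset $n$ always suffices. An offset of order $n/\log n$, however, is unavoidable in the worst case with polynomially many columns. This holds already for a single set packing constraint. Approximating the feasible region does not help, because $T(Q)$ changes only by a constant factor when $\|\cdot\|_Q$ does.

We have not bounded the encoding length of the general formulations or the time needed to construct them. For $n$ polynomial in $d$, a factor of order $\log^3d$ remains between Theorems 2.2 and 3.2, so these results do not decide for which separable constraints the offset can vanish. Finally, Proposition 3.4 shows that a single face can force a large offset even when the norm is nearly Euclidean. It would be interesting to find a local version of cotype that determines the best offset for all polytopes.

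## References

[1] A. M. Tillmann, Proceedings in Applied Mathematics and Mechanics **15**(1), 735–738 (2015).

[2] S.-P. Han and O. L. Mangasarian, Mathematical Programming **17**, 251–269 (1979).

[3] M. Yannakakis, Journal of Computer and System Sciences **43**(3), 441–466 (1991).

[4] Y. Faenza, S. Fiorini, R. Grappe, and H. R. Tiwary, Mathematical Programming **153**(1), 75–94 (2015).

[5] A. Andoni, J. Błasiok, and A. Filtser, Communication Complexity of Inner Product in Symmetric Normed Spaces, arXiv:2211.13473 (2022).

[6] A. Barvinok and E. Veomett, Contemporary Mathematics **453**, 117–137 (2008).

[7] Integer Linear Recovery with Two Measurements: When Are Four Sensors Necessary?, preprint, arXiv:2612.42331.

[8] N. Tomczak-Jaegermann, Banach–Mazur Distances and Finite-Dimensional Operator Ideals (Longman, Harlow, UK, 1989).

[9] A. E. Litvak, M. Rudelson, and N. Tomczak-Jaegermann, On Approximation by Projections of Polytopes with Few Facets, arXiv:1209.6281 (2012).

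[10] R. Impagliazzo, C. Moore, and A. Russell, SIAM Journal on Discrete Mathematics **28**(1), 173–176 (2014).

[11] P. Indyk and D. Woodruff, in: Proceedings of the 37th ACM Symposium on Theory of Computing (2005), pp. 202–208.

[12] T. Figiel, J. Lindenstrauss, and V. D. Milman, Acta Mathematica **139**, 53–94 (1977).

[13] A. Ben-Tal and A. Nemirovski, Mathematics of Operations Research **26**(2), 193–205 (2001).
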